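# The Price of Sampling Manifolds: Evaluation Complexity of Nonconvex Piecewise Linear Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case cost of finding a Goldstein $(\delta,\varepsilon)$-stationary point of $f=h\circ F$. The map $F$ is smooth and expensive. The function $h$ is nonconvex, piecewise linear and cheap, and it is examined by sampling its active pieces. Take $\delta=\varepsilon$. If only values of $F$ are available, a randomized manifold sampling algorithm needs $\tilde O(n\varepsilon^{-2})$ evaluations and nearly as few samples of $h$. This matches the optimal rate for smooth functions up to logarithms, and the number $N$ of pieces enters the evaluation count only through $\log\log N$. If Jacobians of $F$ are available, the smooth rate cannot be attained. In high dimension, every algorithm that samples $h$ subexponentially often needs $\Omega(\varepsilon^{-4})$ Jacobians, for every positive bound on the curvature of $F$. This bound is tight. With global knowledge of $h$, $O(\varepsilon^{-2})$ Jacobians suffice, and $O(\log\log\varepsilon^{-1})$ suffice when the curvature is at most $\varepsilon^2$.

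## 1 Introduction

We consider the unconstrained minimization of
$$f(x)\triangleq h(F(x)),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^p$ is smooth and expensive to evaluate, and $h:\mathbb R^p\to\mathbb R$ is a possibly nonconvex continuous selection of $N$ affine or smooth functions. A smooth summand can be treated as one more component of $F$.

The manifold sampling algorithm of Khan, Larson, and Wild [12] models $F$ and samples pieces of $h$ that are active near the current point. Those authors left convergence rates open because of the nonconvexity of $h$. They suspected that a deterministic rate would need every manifold in the trust region and suggested that a probabilistic rate might exist. The question recurs in [18], where the stated obstacle is that one iteration may have to identify all the pieces. For the censored $\ell_1$ loss of [12], there can be $3^p$ of them.

Existing rates avoid this obstacle in three ways.

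- **Convexity.** For convex $h$, $O(\varepsilon^{-2})$ Jacobians suffice [10], and $O(n\varepsilon^{-2})$ values suffice for $\ell_1$ and minimax problems [6]. These results use stationarity measures adapted to convexity.
- **Global subproblems.** For nonconvex $h$, one can minimize $h$ composed with a model of $F$ globally [3, 9, 17]. Similarly, [23] assumes a tractable proximal map or difference-of-convex decomposition, and it uses relaxed stationarity notions.
- **Ignoring the structure.** A Goldstein $(\delta,\varepsilon)$-stationary point of any Lipschitz function can be found with $O(n\delta^{-1}\varepsilon^{-3})$ values [16] or $O(\delta^{-1}\varepsilon^{-3})$ gradients [5]. Kornowski [14] proved the latter rate optimal for zero-respecting algorithms. Deterministic algorithms need exponentially many queries [8, 15].

These black-box lower bounds do not limit the number of evaluations of $F$. If a hard function is placed in $h$, it can be minimized by cheap samples alone.

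We determine whether sampling $h$ can replace global knowledge of it. The table gives the number of evaluations for $\delta=\varepsilon$ and unit problem constants. The middle row is new.

| Access to $h$ | Values only | With derivatives, $n$ large |
|---|---|---|
| None ($f$ is a black box) | $O(n\varepsilon^{-4})$ [16] | $\Theta(\varepsilon^{-4})$ [5, 14] |
| Polynomially many samples | $\tilde O(n\varepsilon^{-2})$, Theorem 4.1 | $\Theta(\varepsilon^{-4})$, Theorem 5.1 |
| Global minimization of models | $O(n\varepsilon^{-2})$, by finite differences | $O(\varepsilon^{-2})$ [3, 9] |

Without derivatives, sampling is nearly as good as knowing every manifold. With derivatives, it gives no worst-case advantage over treating $f$ as a black box unless exponentially many samples are drawn. Proposition 5.2 also sharpens the last row for small $\delta$, which makes the gap doubly exponential when $F$ is nearly affine.

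Section 2 fixes the assumptions and the stationarity measure. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound and the separation from global methods.

## 2 Background

Vector norms are Euclidean and matrix norms are operator norms. We write $\mathcal B(x;r)$ for a closed ball, $\mathbf{co}$ for the convex hull, $t_+=\max\{t,0\}$, and $\nabla F(x)\in\mathbb R^{n\times p}$ for the transposed Jacobian. All constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### 2.1 Continuous selections

**Definition 1.** A continuous function $h$ is a *continuous selection* of $h_1,\dots,h_N$ if for every $z$ some $j$ satisfies $h(z)=h_j(z)$. Such a $j$ is *active* at $z$. If all $h_j$ are affine, $h$ is *piecewise linear*.

**Assumption 1.** The function $h$ is a continuous selection of differentiable functions $h_1,\dots,h_N$ whose gradients are bounded by $L_h$ and are $L_{\nabla h}$-Lipschitz. The matrix $\nabla F$ is bounded by $L_F$ and is $L_{\nabla F}$-Lipschitz. The positive numbers $G,L,D$ and the starting point $x^0$ satisfy
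$$G\ge L_hL_F,\qquad L\ge L_hL_{\nabla F}+L_{\nabla h}L_F^2,\qquad D\ge f(x^0)-\inf f.$$

Then $h$ is $L_h$-Lipschitz [19, Section 4.1], $f$ is $G$-Lipschitz, and each $f_j\triangleq h_j\circ F$ has an $L$-Lipschitz gradient.

We count two operations separately. An *evaluation* at $x$ returns $F(x)$. A *probe* at any $z\in\mathbb R^p$ returns $h(z)$ and $\nabla h_j(z)$ for one arbitrary active $j$. Section 5 allows both operations to return more.

### 2.2 Generalized derivatives

Let $\partial_{\rm C}f$ denote the Clarke subdifferential [4].

**Definition 2** (after [11]). Let $\partial_\delta f(x)\triangleq\mathbf{co}\bigcup_{y\in\mathcal B(x;\delta)}\partial_{\rm C}f(y)$. The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

The natural radius is $\delta=\varepsilon/L$. For smooth $f$, this choice forces $\|\nabla f(x)\|\le2\varepsilon$.

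Manifold sampling works with *generators*, which are approximations of $\nabla F(y)\nabla h_j(F(y))$ for active $j$. For nonconvex $h$, even exact generators need not be subgradients. For example, let
$$h(z)=z_1+|z_2|-|z_3|,\qquad F(x)=\big(\tfrac12(x+1)^2,\,x,\,x\big).$$
The generators at $0$ are $-1$, $1$ and $3$, although $f$ is smooth and $f'(0)=1$. With exact models, Algorithm 1 of the preprint [12] never leaves $0$. Its Theorem 4.1 must therefore be read with the hull of the generators in place of $\partial_{\rm C}f$. Our results concern the subdifferential of $f$ itself.

## 3 Algorithmic Framework

Fix $\delta>0$ and $0<\varepsilon\le G$. Set
$$\rho\triangleq\frac{\varepsilon}{64L},\qquad \Delta\triangleq\min\{\delta,\rho\},\qquad\omega\triangleq\frac{\varepsilon}{32G}.$$
Each iteration tries steps in a trust region of radius $\Delta$. A failed step produces a generator, which informs the next direction.

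### 3.1 Model Jacobian

At a base point $\bar x$, let $J\in\mathbb R^{n\times p}$ be the forward-difference approximation of $\nabla F(\bar x)$ with step $\rho/\sqrt n$. Given $F(\bar x)$, it costs $n$ evaluations. Each row has error at most $L_{\nabla F}\rho/(2\sqrt n)$. Hence
$$\|Ja-\nabla F(y)a\|\le3L\rho\le\varepsilon/16\qquad\text{if }\|y-\bar x\|\le2\rho\text{ and }\|a\|\le L_h.\tag{2}$$

### 3.2 Direction rule

A *direction rule* proposes at most $K$ vectors $w^l\in\mathcal B(0;1)$ and receives a reply $g^l$ after each one. It must guarantee, when it finishes, that
$$\|g^l\|\le2G\ \text{ and }\ \langle g^l,w^l\rangle\le\varepsilon/2\ \text{ for all }l\quad\Longrightarrow\quad\operatorname{dist}(0,\mathbf{co}\{g^l\})\le3\varepsilon/4.\tag{3}$$
Lemma 2 provides a rule with $K$ nearly linear in $n$. Because all generators share the matrix $J$, an entire run of the rule will cost about as much as one model Jacobian.

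**Algorithm 1: Randomized manifold sampling**

1. Set $x\leftarrow x^0$ and $\bar x\leftarrow x^0$, and build $J$.
2. Restart the direction rule and set $\mathfrak G\leftarrow\emptyset$.
3. For each proposal $w$:
   - Draw $u$ uniformly from $\mathcal B(0;1)$ and set $v\leftarrow(1-\omega)w+\omega u$.
   - If $f(x-\Delta v)\le f(x)-\varepsilon\Delta/8$, the iteration is *successful*. Set $x\leftarrow x-\Delta v$. If now $\|x-\bar x\|>\rho$, set $\bar x\leftarrow x$ and rebuild $J$. Go to Step 2.
   - Otherwise, obtain $g$ from Algorithm 2, add it to $\mathfrak G$, and give it to the rule as its reply.
4. When the rule finishes, return $x$.

### 3.3 Manifold search

After a failed step, put $y(t)\triangleq x-t\Delta v$ and $\phi(t)\triangleq f(y(t))/(\varepsilon\Delta)$. For $I=[t_1,t_2]$, define the slope
$$s(I)\triangleq\frac{\phi(t_2)-\phi(t_1)}{t_2-t_1}.$$
Failure means that $s([0,1])>-1/8$. We seek a piece that accounts for the failure.

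As in [12], we search a chord between two values of $F$, which costs only probes. A piece found on the chord need not be active on the curve $F(y(\cdot))$. We therefore repeat the search on chords whose lengths decrease quadratically.

**Algorithm 2: Weighted bisection on chords**

Set $I_0=[0,1]$. For rounds $i=0,1,2,\dots$:

1. Let $\tilde F$ be the affine function that agrees with $F(y(\cdot))$ at the endpoints of $I_i$. Let $\tilde s(I)$ be the slope of $h(\tilde F(\cdot))/(\varepsilon\Delta)$ on $I$. Define the weight
$$e(I)\triangleq\tilde s(I)-s(I_i)+2^{-i}/64.$$
2. Starting from $I_i$, bisect $2^i+1$ times. Each time, keep one half $I$, chosen with probability proportional to $e(I)_+$. Call the result $I_{i+1}$.
3. Evaluate $F(y(\cdot))$ at both endpoints of $I_{i+1}$ and probe $h$ at the two values. Let $a$ be the gradient returned for the right endpoint.
4. If $g\triangleq Ja$ satisfies $\langle g,w\rangle\le\varepsilon/2$, return $g$.

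Step 2 is well defined because $e(I_i)=2^{-i}/64>0$ and the weight of an interval is the mean of the weights of its halves. Round $i$ uses at most two evaluations and $2^i+3$ probes. Neither algorithm needs to know $N$ or $D$.

## 4 Analysis of Manifold Sampling

The analysis has four parts.

- **Lemma 1** shows that exact generators are gradients of $f$ almost everywhere.
- **Lemma 2** constructs the direction rule.
- **Lemma 3** shows that a segment contains few significant kinks.
- **Lemma 4** shows that Algorithm 2 avoids those kinks.

### 4.1 Preliminaries

The first lemma is standard.

**Lemma 1.** *Under Assumption 1, there is a null set $Z\subset\mathbb R^n$ such that, for $y\notin Z$, $f$ is differentiable at $y$ and $\nabla f(y)=\nabla f_j(y)$ for every $j$ active at $F(y)$.*

*Proof.* Almost every point of $\{f=f_j\}$ is both a density point of that set and a point of differentiability of $f$. At such a point the gradient of $f-f_j$ vanishes. There are finitely many $j$. □

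Cutting planes were used to find Goldstein descent directions by Davis et al. [7]. We rely on the following result of Vaidya [21]. Given a separation oracle for a convex subset of $\mathcal B(0;1)$ that contains a ball of radius $\omega$, a deterministic method queries a point of the set within $O(n\log(n/\omega))$ calls. Its arithmetic cost is polynomial in $n$ and $\log(1/\omega)$.

**Lemma 2.** *There is a deterministic direction rule satisfying (3) with*
$$K=O\big(\min\{n\log(2G/\varepsilon),\ G^2/\varepsilon^2\}\big).$$

*Proof.* We give two rules and use the shorter one.

The first is the perceptron rule. Let $\sigma_l=g^1+\dots+g^l$, with $\sigma_0=0$. Propose $w^{l+1}=\sigma_l/\|\sigma_l\|$, or $0$ if $\sigma_l=0$. Then
$$\|\sigma_{l+1}\|^2\le(\|\sigma_l\|+\varepsilon/2)^2+4G^2,$$
and induction gives $\|\sigma_l\|\le l\varepsilon/2+2G\sqrt l$. For $K=\lceil64G^2/\varepsilon^2\rceil$, the average $\sigma_K/K$ has norm at most $3\varepsilon/4$.

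The second rule runs Vaidya's method for its full budget. A query $w$ outside $\mathcal B(0;1)$ is separated from that ball at no cost. Any other query is proposed as $w^l$ and answered with the halfspace $\{w:\langle g^l,w-w^l\rangle\ge0\}$. If $g^l=0$, the rule finishes.

Suppose that the shortest vector $\bar g$ of $\mathbf{co}\{g^l\}$ has norm greater than $3\varepsilon/4$, and put $w^*=\bar g/\|\bar g\|$. Every $w$ in $\mathcal B((1-\omega)w^*;\omega)\subset\mathcal B(0;1)$ satisfies
$$\langle g^l,w\rangle>3\varepsilon/4-4G\omega=5\varepsilon/8>\langle g^l,w^l\rangle\quad\text{for all }l.$$
All answers were therefore valid for this ball, and no query lay in it. This contradicts Vaidya's result.

The second rule is needed only when $n\le G^2/\varepsilon^2$, and then $\log(n/\omega)=O(\log(2G/\varepsilon))$. □

The active piece may change infinitely often along a segment. However, few of these changes have a significant effect on the slope.

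**Lemma 3.** *Let $\phi$ be a continuous selection on $[0,1]$ of functions $\phi_1,\dots,\phi_N$ with $1$-Lipschitz derivatives, and put $\beta=1/(32N)$. There is a set $E$ of at most $32N^3$ points with the following property. If a closed interval $I\subset[0,1]$ of length in $(0,\beta]$ misses $E$, then*
$$|\phi_j'(t)-s(I)|\le1/16\quad\text{for all }t\in I\text{ and all }j\text{ active at }t.$$

*Proof.* Let $E$ consist of the points $t$ at which some difference $d=\phi_j-\phi_k$ has $d(t)=0$ and $|d'(t)|>\beta$. At such a point, $|d(t+r)|>\beta|r|-r^2\ge0$ for $0<|r|\le\beta$. Each pair of indices thus contributes at most $1+1/\beta$ points, and $|E|\le32N^3$.

The nonempty sets among $A_j=\{t\in I:\phi(t)=\phi_j(t)\}$ are closed and cover $I$. Their intersection graph is therefore connected. Each range $\phi_j'(I)$ has diameter at most $\beta$. If $A_j$ meets $A_k$, the two ranges are within $\beta$ of each other, because $I$ misses $E$.

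Hence the union of the ranges with $A_j\ne\emptyset$ has diameter at most $2N\beta=1/16$. The function $\phi$ is Lipschitz, and $\phi'=\phi_j'$ almost everywhere on $A_j$. So $s(I)$ lies in the convex hull of this union. □

### 4.2 Evaluation complexity

Deterministic bisection is used in [7, 13], where its cost depends on a measure of the nonconvexity of $f$. Random weights remove this dependence. They preserve the slope while making each particular small interval unlikely. Put
$$\Lambda\triangleq\log_2(4NG/\varepsilon).$$

**Lemma 4.** *Under Assumption 1, and conditionally on its input, each call of Algorithm 2 uses $O(\log\Lambda)$ evaluations and $O(\Lambda)$ probes in expectation.*

*Proof.* We first bound the loss of slope. The interval $I_i$ has length $\ell_i=2^{-(2^i+i-1)}$, so $\ell_i^2/\ell_{i+1}=2^{2-i}$. On $I_i$, linear interpolation gives
$$\|F(y(t))-\tilde F(t)\|\le L_{\nabla F}\Delta^2\ell_i^2/8.$$
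Since $L\Delta/\varepsilon\le1/64$, it follows that
$$|s(I_{i+1})-\tilde s(I_{i+1})|\le\frac{2\ell_i^2}{512\,\ell_{i+1}}=\frac{2^{-i}}{64}.$$
Together with $e(I_{i+1})>0$, this gives $s(I_{i+1})>s(I_i)-2^{-i}/32$. Therefore
$$s(I_i)>-3/16\quad\text{for all }i.\tag{4}$$

Next we give a condition for termination. Apply Lemma 3 to $\phi_j=f_j(y(\cdot))/(\varepsilon\Delta)$. Suppose that $\ell_{i+1}\le\beta$ and that $I_{i+1}$ misses $E$. Let $t$ be its right endpoint and $j$ the index selected by the probe. By (4), $\phi_j'(t)>-1/4$, which means that $\langle\nabla f_j(y(t)),v\rangle<\varepsilon/4$. We have $\|y(t)-\bar x\|\le2\rho$ and $\|v-w\|\le2\omega$, so (2) gives
$$\langle g,w\rangle<\varepsilon/4+2G\omega+\varepsilon/16<\varepsilon/2.$$
The algorithm then stops in round $i$.

It remains to bound the probability of meeting $E$. When $I$ is bisected, the positive parts of the two weights sum to at least $2e(I)$. A half $I'$ is therefore chosen with probability at most $e(I')_+/(2e(I))$. These factors telescope. All slopes are bounded in magnitude by $G/\varepsilon$, so all weights are at most $3G/\varepsilon$. Given the preceding rounds, each possible $I_{i+1}$ has probability at most
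$$2^{-(2^i+1)}\,\frac{3G/\varepsilon}{2^{-i}/64}.$$
At most $64N^3$ of these intervals meet $E$. Using $i\le2^{i-1}$, we conclude that $I_{i+1}$ meets $E$ with conditional probability at most
$$2^{13}N^3(G/\varepsilon)\,2^{-2^{i-1}}.$$

There is thus an $i_0$ with $2^{i_0}=O(\Lambda)$ such that every round $i\ge i_0$ has $\ell_{i+1}\le\beta$ and stops with conditional probability at least $7/8$. The expected number of rounds is at most $i_0+2$. The expected number of probes is $O\big(2^{i_0}\sum_{k\ge0}(2/8)^k\big)=O(\Lambda)$. □

**Theorem 4.1.** *Let Assumption 1 hold, let $\delta>0$ and $0<\varepsilon\le G$, and let $K$ be as in Lemma 2. Put*
$$S\triangleq1+\frac{D}{\delta\varepsilon}+\frac{LD}{\varepsilon^2}.$$
*With probability one, Algorithm 1 stops and returns a $(\delta,\varepsilon)$-stationary point of $f$. In expectation it uses*
$$O\Big(n+\frac{nLD}{\varepsilon^2}+SK\log\Lambda\Big)\ \text{ evaluations}\qquad\text{and}\qquad O(SK\Lambda)\ \text{ probes}.$$

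*Proof.* There are at most $8D/(\varepsilon\Delta)=O(S)$ successful iterations. Their steps have total length at most $8D/\varepsilon$. Hence $J$ is rebuilt at most $8D/(\varepsilon\rho)=512LD/\varepsilon^2$ times. Each iteration has at most $K$ proposals. Lemma 4 now gives both expected counts, and with them almost sure termination.

Each generator comes from a point $y=x-t\Delta v$ with $t\in(0,1]$ a dyadic rational. Conditionally on the history before $u$ is drawn, each of these countably many points has a density in $\mathbb R^n$. Almost surely none of them lies in $Z$.

By Lemma 1 and (2), every $g\in\mathfrak G$ is then within $\varepsilon/16$ of a gradient $\nabla f(y)\in\partial_\delta f(x)$. In particular, $\|g\|\le2G$. At termination, (3) and the convexity of $\partial_\delta f(x)$ give
$$\operatorname{dist}(0,\partial_\delta f(x))\le3\varepsilon/4+\varepsilon/16<\varepsilon.\qquad\square$$

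For $\delta=\varepsilon/L$ and $\varepsilon^2\le LD$, the number of evaluations is
$$O\Big(\frac{nLD}{\varepsilon^2}\,\log\frac{2G}{\varepsilon}\,\log\log\frac{4NG}{\varepsilon}\Big).\tag{5}$$
Both logarithmic factors disappear when $n\ge(G/\varepsilon)^2\log\Lambda$. The arithmetic per probe is polynomial in $n$, $p$ and $\log(G/\varepsilon)$.

The leading factor in (5) cannot be improved, even when $p=1$ and $h(z)=z$. Xia and Yuan [22, Theorem 2.3] prove that randomized algorithms need $\Omega(nLD/\varepsilon^2)$ values in expectation to achieve $\|\nabla f\|\le\varepsilon$ with probability $2/3$. Their result holds for $G$-Lipschitz functions with $L$-Lipschitz gradient and gap $D$, provided that $C\varepsilon^2\le LD\le G^2$ and $n\ge C(LD/\varepsilon^2)\log(2+LD/\varepsilon^2)$ for an absolute constant $C$.

**Corollary 4.2.** *Run Algorithm 1 repeatedly with tolerances $(\delta_k,\varepsilon_k)\to(0,0)$. Almost surely, every cluster point of the outputs is Clarke stationary for $f$.*

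*Proof.* Let a subsequence of outputs $x^k$ converge to $x^*$, and fix $\eta>0$. By upper semicontinuity and convexity, $\partial_{\delta_k}f(x^k)\subset\partial_{\rm C}f(x^*)+\mathcal B(0;\eta)$ for all large $k$ in the subsequence. Hence $\operatorname{dist}(0,\partial_{\rm C}f(x^*))\le\eta$. □

## 5 Limits of Manifold Sampling

We now allow stronger operations. An evaluation at $x$ reveals the germ of $F$ at $x$, including $\nabla F(x)$. A probe at $z$ reveals the germ of $h$ at $z$, including all affine pieces that are essentially active there in the sense of [12]. Algorithms may be randomized and may query or output any point. We take $x^0=0$.

The proof first builds a piecewise linear function whose coordinates must be discovered in order. It then hides each coordinate in a thin flat region of $h$, which probes almost never escape. The flat region disappears when an auxiliary argument of $h$ contains a secret vector. The map $F$ supplies these vectors one evaluation at a time.

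The block layout of the chain follows Kornowski [14], although our function is different. Random rotation with radial confinement is standard [2]. Hiding a direction in a flat region is related to lower bounds for inexact oracles [20]. The main new step is to let a nearly affine $F$ remove the flat regions.

### 5.1 A piecewise linear chain

Let $\operatorname{clip}(t;a,b)$ be the projection of $t$ onto $[a,b]$, and put $\operatorname{sh}_\theta(t)\triangleq t-\operatorname{clip}(t;-\theta,\theta)$. Fix integers $1\le T\le m$, and set
$$M=mT,\qquad\alpha=m^{-1/2},\qquad\gamma=\alpha/(16m).$$
For $\zeta\in\mathbb R^m$, define $P(\zeta)\triangleq P_m$ by the recursion
$$P_1=\zeta_1,\qquad P_i=\operatorname{clip}(P_{i-1};\,\zeta_i-2i\gamma,\,\zeta_i+2i\gamma).$$
Then $P$ is a continuous selection of $\zeta_1$ and the functions $\zeta_i\pm2i\gamma$. Also, $|P(\zeta)-\zeta_m|\le2m\gamma$.

Split $\xi\in\mathbb R^M$ into consecutive blocks $\xi^1,\dots,\xi^T\in\mathbb R^m$. Let $z_b=\xi_{bm}$ be the last coordinate of block $b$. Define
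$$\begin{aligned}
c_b(\xi)&=\operatorname{clip}\big(\min\{z_1-3,\dots,z_{b-1}-3,\ 3-z_b\};\,0,1\big),\\
q_b(\xi)&=\min\big\{\tfrac\alpha2c_b(\xi),\ (P(\xi^b)+\tfrac\alpha4)_+\big\},\\
\Phi(\xi)&=-\alpha\sum_{b=1}^T\min\{\operatorname{sh}_\gamma(z_b),9\}-\sum_{b=1}^Tq_b(\xi).
\end{aligned}$$

**Lemma 5.** *The function $\Phi$ is piecewise linear and has the following properties.*

*(a) It is $2$-Lipschitz, $\Phi(0)\le0$, and $\Phi\ge-10\alpha T$.*

*(b) If $|\xi_i|\le\gamma$ for all $i\ge j$, then $\Phi(\xi)=\Phi(\xi_1,\dots,\xi_j,0,\dots,0)$.*

*(c) If $\xi_M\le6$, there is a vector $d$ with $\|d\|\le2$ such that, for almost every $\xi'\in\mathcal B(\xi;2)$,*
$$\langle\nabla\Phi(\xi'),d\rangle\le-\alpha/2\qquad\text{and}\qquad\langle\xi',d\rangle\le16\sqrt m.$$

*Proof.* The function is built from affine functions by finitely many sums, maxima and minima, so it is piecewise linear. Write $e_i$ for the coordinate vectors.

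(a) At each point, at most one $c_b$ is positive. Every other $q_b$ attains its minimum value $0$ there. Hence, almost everywhere,
$$\nabla\textstyle\sum_bq_b\ \text{ is }0,\ \text{ or some }e_i,\ \text{ or some }\pm\tfrac\alpha2e_i.\tag{6}$$
The first sum in $\Phi$, including its factor $\alpha$, has Lipschitz constant $\alpha\sqrt T\le1$. The value bounds follow from $0\le\sum_bq_b\le\alpha/2$.

(b) Suppose that $\zeta\in\mathbb R^m$ has $|\zeta_i|\le\gamma$ for all $i\ge k$. Then $|P_k|\le(2k+1)\gamma$, so $|P_k-\zeta_i|\le2i\gamma$ for $i>k$. Thus $P(\zeta)=P_k$, which depends only on $\zeta_1,\dots,\zeta_k$.

Now let $j$ lie in block $b$. Then $|z_{b'}|\le\gamma$ for all $b'\ge b$, so the corresponding terms of the first sum vanish. Also $c_{b'}=0$ for $b'>b$. Since $3-z_b>1$, the value $c_b$ depends only on earlier blocks. The preceding paragraph applies to $P(\xi^b)$, and all remaining terms involve only earlier blocks.

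(c) Let $b$ be the first block with $z_b\le6$. Let $\mathcal I$ be the set of indices $i$ in that block with $\xi_i\le6$. Put
$$d=e_{bm}+\alpha\sum_{i\in\mathcal I}e_i.$$
Then $\|d\|\le2$ and $\langle\xi',d\rangle\le6(1+\sqrt m)+4\le16\sqrt m$. At $\xi'$ we have $z_b'\le8$, and $z_{b'}'>4$ for all $b'<b$.

If $|z_b'|>\gamma$, the first sum contributes $-\alpha(1+\alpha)$ to $\langle\nabla\Phi(\xi'),d\rangle$. By (6), the second contributes at most $\alpha(1+\alpha)/2$.

If $|z_b'|<\gamma$, the first sum contributes $0$. Moreover $c_b=1$ and $|P|\le(2m+1)\gamma<\alpha/4$ on block $b$. So the second sum equals $P+\alpha/4$ near $\xi'$. Almost everywhere its gradient is some $e_i$ from block $b$ with $|\xi_i'|\le(4m+1)\gamma<1$. Then $\xi_i<3$, so $i\in\mathcal I$ and $\langle\nabla\Phi(\xi'),d\rangle\le-\alpha$. □

### 5.2 Hiding the chain from probes

Fix $\lambda\in(0,1]$ and $n\ge2M$. Set
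$$R=512m/\lambda,\qquad\tau=c_0\lambda\gamma^2M^{-3/2},$$
where $c_0\in(0,1/2]$ is a sufficiently small absolute constant. Let $V=[v_1,\dots,v_M]$ and $U=[u_1,\dots,u_M]$ be $n\times M$ matrices with orthonormal columns.

**The outer function.** For $x,k\in\mathbb R^n$, put $H(x,k)\triangleq\Phi(\hat\xi)$, where
$$\hat\xi_i=\operatorname{sh}_{\theta_i}(\langle v_i,x\rangle),\qquad\theta_i=\operatorname{clip}(2\tau-\langle u_i,k\rangle;\,0,\tau).$$
Fix a polytope in $\mathbb R^{2n}$, independent of $U$ and $V$, that contains $\mathcal B(0;3R)$ and lies in $\mathcal B(0;4R)$. The Euclidean projection $\Pi$ onto it is piecewise linear and $1$-Lipschitz. Define
$$h(s,x,k)\triangleq s+H(\Pi(x,k)).$$

**The inner map.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Put $\Gamma_1=1$ and
$$\Gamma_i(x)=1-\prod_{l=i-1}^M\chi\Big(\frac{\langle v_l,x\rangle}{\gamma}\Big)\quad(i\ge2),\qquad\kappa(x)=2\tau\,\chi\Big(\frac{\|x\|}{4R}\Big)\sum_{i=1}^M\Gamma_i(x)u_i.$$
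Let $\psi\ge0$ be the Huber function with $\psi(0)=0$ and $\nabla\psi(x)=8x/\max\{R,\|x\|\}$. Define
$$F(x)\triangleq(\psi(x),\,x,\,\kappa(x))\in\mathbb R^{2n+1}.$$

**Lemma 6.** *The function $h$ is piecewise linear, and $(h,F)$ satisfies Assumption 1 with $G=36$, $L=\lambda$ and $D=10\alpha T$. If $\|x\|>R+2$ or $\langle v_M,x\rangle\le6$, then*
$$\operatorname{dist}(0,\partial_1f(x))\ge\alpha/8.$$

*Proof.* For $\theta\ge0$, the function $\operatorname{sh}_\theta(t)$ is jointly piecewise linear and is $1$-Lipschitz in each argument. Thus $H$ is piecewise linear and $3$-Lipschitz. So $h$ is piecewise linear, and we may take $L_h=4$ and $L_{\nabla h}=0$.

Each function $\chi(\|x\|/(4R))\Gamma_i(x)$ has gradient norm $O(\sqrt M/\gamma)$ and Hessian norm $O(M/\gamma^2)$. For small $c_0$, it follows that $\|\kappa\|\le1$, $\|\nabla\kappa\|\le1$, and $\nabla\kappa$ is $(\lambda/8)$-Lipschitz. Since $\nabla\psi$ is $(8/R)$-Lipschitz, we may take $L_F=9$ and $L_{\nabla F}=\lambda/4$. Lemma 5(a) gives the bound $D$.

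We claim that the flat regions disappear on the range of $F$:
$$f(x)=\psi(x)+\Phi(V^Tx)\qquad\text{for }\|x\|\le2R.\tag{7}$$
For such $x$, the radial cutoff in $\kappa$ equals $1$ and $\Pi$ fixes $(x,\kappa(x))$. Put $\xi=V^Tx$, and let $j\le M+1$ be the least index such that $|\xi_l|<\gamma$ for all $l\ge j$.

For $2\le i\le\min\{j,M\}$, the product in $\Gamma_i$ contains the factor $\chi(\xi_{j-1}/\gamma)=0$. Hence $\Gamma_i=1$, $\theta_i=0$ and $\hat\xi_i=\xi_i$ for all $i\le\min\{j,M\}$. If $j\ge M$, this proves (7). Otherwise $|\hat\xi_l|\le|\xi_l|<\gamma$ for $l\ge j$, and Lemma 5(b) gives $\Phi(\hat\xi)=\Phi(\xi)$.

A linear inequality satisfied by $\nabla f$ almost everywhere on $\mathcal B(x;2)$ is satisfied by all of $\partial_1f(x)$ [4, Theorem 2.5.1]. We use this fact in two cases.

Suppose that $\|x\|>R+2$. The function $f-\psi$ is $5$-Lipschitz, and $\langle\nabla\psi(y),x/\|x\|\rangle\ge7$ for $y\in\mathcal B(x;2)$. Every element of $\partial_1f(x)$ therefore has norm at least $2$.

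Suppose instead that $\|x\|\le R+2$ and $\langle v_M,x\rangle\le6$. Take $d$ from Lemma 5(c) at $\xi=V^Tx$. By (7), almost every $y\in\mathcal B(x;2)$ satisfies
$$\langle\nabla f(y),Vd\rangle\le-\frac\alpha2+\frac8R\cdot16\sqrt m\le-\frac\alpha4.$$
Since $\|Vd\|\le2$, the result follows. □

**Lemma 7.** *Let $n_0=CM(R/\tau)^2$ for a sufficiently large absolute constant $C$, and let $n\ge n_0$. Draw $U$ and $V$ independently and uniformly. Suppose that an algorithm makes at most $M-1$ evaluations and at most $Q\le e^{n/n_0}$ probes. Then, with probability at least $9/10$, its output $x$ satisfies $\|x\|>4R$ or $|\langle v_M,x\rangle|<\tau$.*

*Proof.* Fix the algorithm's random seed. Define $h^t$ and $F^t$ by the formulas above, with $u_i=v_i=0$ for $i>t$.

Consider a simulated run in which the $t$th evaluation is answered by $F^t$, and a probe made after exactly $t$ evaluations is answered by $h^t$. In this run, everything up to and including the choice of the $(t+1)$st evaluation point depends only on $(u_i,v_i)_{i\le t}$.

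Call the simulated run *good* if the following conditions hold.

1. For each probe $(s,x,k)$ made after exactly $t$ evaluations, the point $(x',k')=\Pi(x,k)$ satisfies $|\langle v_i,x'\rangle|<\tau$ and $|\langle u_i,k'\rangle|<\tau$ for all $i>t$.
2. If the $t$th evaluation point $x$ has $\|x\|\le4R$, then $|\langle v_i,x\rangle|<\tau$ for all $i\ge t$.
3. If the output $x$ has $\|x\|\le4R$, then $|\langle v_M,x\rangle|<\tau$.

Under condition 1, we have $\theta_i=\tau$ and $\hat\xi_i=0$ for $i>t$ near the probe. So $h=h^t$ there.

Under condition 2, since $\tau\le\gamma/2$, all factors $\chi(\langle v_l,\cdot\rangle/\gamma)$ with $l\ge t$ equal $1$ near $x$. So $\Gamma_i=0$ for $i>t$, and $F=F^t$ near $x$. If $\|x\|>4R$, the same equality holds because the radial cutoff vanishes.

By induction over the queries, a good simulated run coincides with the true run.

Index each probe by the number of preceding evaluations and by its position since the last of them. The three conditions then involve at most $2M^2(Q+2)$ inner products. Each pairs a vector of norm at most $4R$, determined by the first $t$ column pairs for some $t<M$, with a later column.

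Given those pairs, the later column is uniform on the unit sphere of a subspace of dimension at least $n-M$. By spherical concentration and a union bound, the run fails to be good with probability at most
$$4M^2(Q+2)\exp\Big(-\frac{(n-M)\tau^2}{32R^2}\Big)\le4M^2(e^{n/n_0}+2)\,e^{-(CM/64)\,n/n_0}\le\frac1{10}.\qquad\square$$

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $G,L,D,\delta,\varepsilon>0$ satisfy $\varepsilon\le c\min\{G,D/\delta\}$. There is an $n_0$, bounded by a polynomial in $G/\varepsilon$ and $G/(L\delta)$, such that the following holds for every $n\ge n_0$. Suppose that a randomized algorithm makes at most $e^{n/n_0}$ probes and at most*
$$c\,\min\Big\{\frac{G^2D}{\delta\varepsilon^3},\ \frac{G^4}{\varepsilon^4}\Big\}\tag{8}$$
*evaluations of $F$ and its derivatives. Then there is an instance satisfying Assumption 1, with $h$ piecewise linear, on which the output is $(\delta,\varepsilon)$-stationary with probability at most $1/10$.*

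*Proof.* Put $A=G/36$ and choose
$$m=\Big\lfloor\Big(\frac{A}{9\varepsilon}\Big)^2\Big\rfloor,\qquad T=\min\Big\{m,\Big\lfloor\frac{D}{130\,\delta\varepsilon}\Big\rfloor\Big\},\qquad\lambda=\min\Big\{1,\frac{L\delta}{A}\Big\}.$$
For small $c$, we have $1\le T\le m$ and $9\varepsilon\le A\alpha\le13\varepsilon$, and $M=mT$ exceeds (8).

Replace $h$ by $A\delta\,h(\cdot/\delta)$ and $F$ by $\delta F(\cdot/\delta)$. By Lemma 6, the three problem constants become
$$36A=G,\qquad A\lambda/\delta\le L,\qquad10A\alpha T\delta\le D.$$
The radius $1$ becomes $\delta$, and the threshold $\alpha/8$ becomes $A\alpha/8>\varepsilon$.

By Lemmas 6 and 7, the algorithm fails with probability at least $9/10$ on average over $U$ and $V$. It therefore does so for some fixed pair. Finally, $M\le m^2$ gives $n_0=O(m^{16}\lambda^{-4})$. □

When $\varepsilon D\le\delta G^2$, which is also the range considered in [14], the bound (8) is tight. Indeed, by Lemma 1, one Jacobian evaluation and one probe give $\nabla f(y)$ for almost every $y$. The randomized method of [5] needs only such gradients, and it uses $O(G^2D\delta^{-1}\varepsilon^{-3})$ of them.

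The bound (8) does not depend on $L$. An affine $F$ is determined by one Jacobian evaluation, but any positive curvature allowance restores the full black-box cost in high dimension.

### 5.3 Comparison with global knowledge of $h$

Drusvyatskiy, Ioffe, and Lewis [9] use Ekeland's principle to place a nearly stationary point within distance $O(\varepsilon/L)$ of an iterate. Iterating the perturbation, in the manner of Borwein and Preiss [1], shrinks this distance quadratically.

**Proposition 5.2.** *Let Assumption 1 hold. A deterministic algorithm with unrestricted access to $h$ finds a point within distance $\delta$ of some $y$ with $\operatorname{dist}(0,\partial_{\rm C}f(y))\le\varepsilon$, using*
$$O\Big(1+\frac{LD}{\varepsilon^2}+\log\log\Big(4+\frac{\varepsilon}{L\delta}\Big)\Big)$$
*evaluations of $F$ and $\nabla F$. In particular, the point found is $(\delta,\varepsilon)$-stationary.*

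*Proof.* The model $m_x(y)=h(F(x)+\nabla F(x)^T(y-x))$ satisfies $|f(y)-m_x(y)|\le\frac L2\|y-x\|^2$. Put
$$\varepsilon_j=2^{-j-1}\varepsilon,\qquad r_j=2^{-(2^j+j+3)}\varepsilon/L,$$
so that $r_{j+1}=2Lr_j^2/\varepsilon_j$.

Starting at $x^0$, move to a minimizer of $m_x$ over $\mathcal B(x;r_0)$ as long as the minimum is less than $f(x)-Lr_0^2$. Each move lowers $f$ by at least $Lr_0^2/2$, so there are at most $512LD/\varepsilon^2$ moves.

Call the last point $y^0$, and set $\mathcal C=\mathcal B(y^0;r_0)$ and $\Psi_0=f$. For $j=0$ we then have
$$y^j\in\mathcal C,\qquad\Psi_j(y^j)\le\min_{\mathcal C}\Psi_j+2Lr_j^2.\tag{9}$$

Given (9), put $\Psi_{j+1}=\Psi_j+\varepsilon_j\|\cdot-y^j\|$. Any minimizer $y$ of $\Psi_{j+1}$ over $\mathcal C$ satisfies $\varepsilon_j\|y-y^j\|\le2Lr_j^2$. It therefore lies in $\mathcal B(y^j;r_{j+1})$.

Evaluate $F$ and $\nabla F$ at $y^j$. Let $y^{j+1}$ minimize the known function $m_{y^j}+(\Psi_{j+1}-f)$ over $\mathcal C\cap\mathcal B(y^j;r_{j+1})$. The model error bound gives (9) for $j+1$.

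Return $y^j$ for the first $j$ with $r_{j+1}\le\delta$. A minimizer $y$ of $\Psi_{j+1}$ over $\mathcal C$ is within $\delta$ of $y^j$. It is interior to $\mathcal C$ because $\sum_{i\ge1}r_i<r_0$. Since $\Psi_{j+1}-f$ is $\varepsilon$-Lipschitz, we obtain $0\in\partial_{\rm C}f(y)+\mathcal B(0;\varepsilon)$. □

For example, take $G=D=1$, $\delta=\varepsilon$ and $L=\varepsilon^2$. Global knowledge of $h$ solves the problem with $O(\log\log\varepsilon^{-1})$ Jacobians. In high dimension, subexponential sampling requires $\Omega(\varepsilon^{-4})$.

## 6 Discussion

Theorem 4.1 provides the probabilistic rate suggested in [12] and covers continuous selections as in [18]. It concerns a new variant of manifold sampling, and we claim no rate for the earlier implementations. Theorem 5.1 gives a precise sense in which global knowledge of the manifolds is necessary, even for randomized methods. No algorithm with polynomially many probes has the dimension-free Jacobian complexity that is available for convex $h$.

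Three questions remain. First, the dimension $n_0$ in Theorem 5.1 is a polynomial of high degree, and the optimal Jacobian count in moderate dimension is unknown. Second, the lower bound concerns local access to $h$ and does not cover algorithms that inspect a formula for it. Third, we do not know whether the logarithmic factors in (5) are necessary when $n$ is small.
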